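# Truthful Shapley Rewards for Task Allocation with Private Execution Times: Overpayment, Exploration and Budget Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the task allocation game of Zhao, Huang, Cohen and Grinshpoun, $n$ players with private execution time distributions compete for $m$ sequential tasks under a deadline. Their mechanism adds a bonus to the Shapley value, relies on an assumption about the distributions, and can overpay by a factor linear in $n$. We drop the assumption and determine the overpayment needed to give every player at least her Shapley value in expectation.

If the best team must always be chosen, we give a truthful mechanism that is cheapest on every instance. For task groups of equal size and a deadline of at least $m^2$, its worst-case factor is $\frac{m}{m+1}n+O(m^2)$. Now allow another team to be chosen with probability $\varepsilon$, and let a player's own execution time move her reward by at most $B\ge1$. For fixed $m$ and equal groups, the optimal factor becomes $\Theta(1+ne^{-\varepsilon B})$. For arbitrary groups we determine the required $\varepsilon B$ within an additive 5, and $\varepsilon B=1+\ln(n/m)$ suffices to pay exact Shapley values in expectation.

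Finally, for every $\varepsilon>0$, an ex post truthful randomized mechanism distributes exactly the realized value and gives every player at least $1-\varepsilon$ of her Shapley value in expectation. Players are risk neutral and realized rewards may be negative.

## Introduction

The Shapley value divides the worth of a joint project according to what each player adds to the coalitions she might join. When the players' abilities are private, it must be computed from reports, and players gain by exaggerating. Observing the work helps, but it says nothing about those who were not selected. These players can still have positive Shapley values, because they are useful in smaller coalitions.

Zhao et al. (2019) posed this problem for a sequence of tasks with a deadline. Their mechanism, Shapley Value with Execution Verification and Bonus (SEVB), rewards an unselected player as if she were a copy of the selected one. Under an assumption on the distributions, their main results state that SEVB is truthful and bound its total reward. For $m\ge2$ the bound is at most $1+n/(m(m-1))$ times the value of the project. We show by examples that both statements can fail under the stated assumption. We then prove three results that need no such assumption.

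1. **Optimal assignment.** Among truthful mechanisms that always choose the best team and pay at least the Shapley value, one is cheapest for every player on every instance (Theorem 1). For deadlines $d\ge m^2$ we find its worst-case overpayment factor within an additive $m-1$, and exactly when $n\ge m(m+1)^2$ (Theorem 2).
2. **The full trade-off.** A small probability $\varepsilon$ of choosing another team can remove the overpayment. For all group sizes and every target factor, we determine within an additive 5 how large $\varepsilon B$ must be, where $B$ bounds the effect of a player's execution time on her reward (Theorem 3). This is our main result.
3. **Budget balance.** With ex post incentive compatibility in place of dominant strategies, the rewards can add up to the realized value in every outcome. Symmetry, the null player property and a $1-\varepsilon$ fraction of each Shapley value are kept in expectation (Theorem 4).

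The last two results use random assignments and negative realized rewards. We prove that, for fixed $m$ and equal groups, forbidding either one forces linear overpayment. We make no claim about running time.

### Related Work

The closest work is Zhao et al. (2019), whose theorem numbers we quote from the arXiv version. We know of no later improvement for their model. We reuse their execution-dependent Shapley formula, and their idea of granting an unselected player what she could have gained by lying. Payments based on observed execution go back to Nisan and Ronen (2001) and Porter et al. (2008). Greco and Scarcello (2014) obtain truthful, budget-balanced Shapley utilities for allocating goods when declarations about allocated goods can be verified exactly. Here one sample is observed from each selected player and none from the others.

Our rewards are built from proper scoring rules (Savage 1971). Othman and Sandholm (2010) studied the difficulty of scoring predictions about actions that are not taken. Chen et al. (2014) resolve it by randomizing the action and dividing the score by its probability, and we use their device. Applied with uniform exploration, it bounds the required $\varepsilon B$ by the largest group size. We reduce this to a logarithm and prove a matching lower bound.

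Meir, Wagner and Ben-Porat (2026) study a related trade-off between audits, penalties and upward bias when each agent should be graded by her own competence. They leave low reports unverified and raise them to a cutoff, which may be computed from the other reports. Our floors have the same form. Their optimality theorem concerns noiseless audits. In our problem verification is noisy, each target reward depends on all types, and players compete to be observed.

## The Model

The set $N$ of $n$ players is partitioned into nonempty groups $N_1,\dots,N_m$ of sizes $n_1,\dots,n_m$. The players of $N_j$ can perform task $j$. Player $i$ needs a random time $e_i\in\{1,2,\dots\}$, whose distribution $f_i$ is her private type. Times are independent, and every distribution is a possible type.

A *team* $A$ contains one player from each group. It produces value $Y=1$ if $\sum_{i\in A}e_i\le d$ and $Y=0$ otherwise, where $d\ge m$ is an integer deadline. Let $P(A,f)$ be its success probability. In the profile $(e,f_{-i})$, the number $e$ stands for the point mass at $e$.

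A coalition $S$ is *complete* if it contains a team. In that case $\pi_S^f$ is a best team in $S$, with ties broken by a fixed order. Otherwise $\pi_S^f=\emptyset$, and we put $P(\emptyset,\cdot)=0$. The characteristic function is $v(S,f)=P(\pi_S^f,f)$.

We write $\langle p\rangle$ for the type that takes time 1 with probability $p$ and time $d+1$ otherwise. A team of such types succeeds with probability $\prod_i p_i$.

Let $S_t^i$ contain each player other than $i$ independently with probability $t$. By the formula of Owen (1972), the Shapley value (Shapley 1953) is
$$\phi_i(f)=\int_0^1\mathbb E\big[v(S_t^i\cup i,f)-v(S_t^i,f)\big]\,dt. \tag{1}$$
For $i\in N_j$, the coalition $S_t^i\cup i$ is complete with probability $G_j(t)$, where we define
$$G_j(t)=\prod_{l\ne j}\big(1-(1-t)^{n_l}\big),\qquad \alpha_j=\int_0^1G_j(t)\,dt .$$

**Definition 1.** A *mechanism* receives a report profile $g$ and chooses a team $A$, possibly at random. It then observes the times of the members of $A$ and pays each $i\in N$ a real reward $x_i$. Its rules are measurable and its rewards integrable. Let $U_i(g;f)$ be the expected reward of $i$ when the true types are $f$, and let $u_i(f)=U_i(f;f)$.

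**Definition 2.** A mechanism is (ex post) *incentive compatible*, or IC, if $u_i(f)\ge U_i((g_i,f_{-i});f)$ for all $i,f,g_i$. It is *dominant strategy incentive compatible*, or DSIC, if $U_i((f_i,g_{-i});f)\ge U_i(g;f)$ for all $i,f,g$.

The two notions agree when $x_i$ ignores the execution times of the other players, as it does in SEVB.

**Definition 3.** A mechanism is *fair* if $u_i(f)\ge\phi_i(f)$ for all $i$ and $f$. It has

- *cost* $\rho$ if $\sum_iu_i(f)\le\rho\,v(N,f)$ for all $f$;
- *exploration* $\varepsilon$ if, for every $g$, its team is optimal for $g$ with probability at least $1-\varepsilon$;
- *stake* $B$ if changing $e_i$, with everything else fixed, never changes $x_i$ by more than $B$.

A fair mechanism of cost 1 pays exactly the Shapley values in expectation.

## The Failure of the Copying Bonus

For an interval $I\subseteq[0,1]$, let $\phi_i^I$ be the integral (1) restricted to $I$, and define
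$$s_i^I(g,e)=\int_I\mathbb E\Big[P\big(\pi^g_{S_t^i\cup i},(e,g_{-i})\big)-v(S_t^i,g)\Big]dt. \tag{2}$$

SEVB chooses $\pi_N^g$ and pays each selected player $s_i^{[0,1]}(g,e_i)$. An unselected player receives the Shapley value she would have if her report equalled that of the selected player in her group. Zhao et al. assume that each selected player has the highest Shapley value in her group.

**Example 1.** Let $d=3$, $N_1=\{1,2\}$ and $N_2=\{3,4\}$. Players 1 and 4 always take time 2, while $f_2=\langle2/5\rangle$ and $f_3=\langle1/2\rangle$.

| Report of player 2 | Values of $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$ | Shapley values | Team |
|---|---|---|---|
| $\langle2/5\rangle$ | $1/2,\ 0,\ 1/5,\ 2/5$ | $(16,14,20,10)/120$ | $\{1,3\}$ |
| $\langle3/4\rangle$ | $1/2,\ 0,\ 3/8,\ 3/4$ | $(3,9,5,7)/32$ | $\{2,4\}$ |

Both profiles satisfy the assumption.

**Question 1.** *Does the assumption make SEVB incentive compatible, as their Theorem 2 states?*

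It does not. A truthful player 2 is treated as a copy of player 1 and receives $1/12=10/120$. By reporting $\langle3/4\rangle$ she is selected, and her expected reward is
$$\tfrac1{12}\big(\tfrac15+\tfrac25+\tfrac25+\tfrac25\big)+\tfrac14\big(\tfrac25-\tfrac12\big)=\tfrac{11}{120}.$$
The five terms come from joining $\{3\}$, $\{4\}$, $\{1,4\}$, $\{3,4\}$ and $\{1,3,4\}$. Which player is better depends on the partner. The assumption was meant to exclude this, but does not.

**Question 2.** *Does their Theorem 3 bound the cost when the players of each group are unambiguously ranked?*

It does not. Their bound is $1+\max_k(n-m-k+1)\sum_{l=1}^k\frac{l!(m-1)!}{(m+l)!}$. The infinite series sums to $1/(m(m-1))$, so for $m=3$ the bound is at most $1+n/6$.

Let $N_1$ consist of one player of type $\langle1\rangle$ and $n-7$ of type $\langle0\rangle$. Let $N_2$ and $N_3$ each consist of three players of type $\langle1\rangle$. The players of type $\langle1\rangle$ receive 1 in total, and each other player receives
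$$\int_0^1(1-t)\big(1-(1-t)^3\big)^2dt=\tfrac9{40}.$$
The total $1+9(n-7)/40$ exceeds $1+n/6$ for $n\ge28$.

## Truthful Shapley Value with Optimal Assignment

A *score* for player $i$ is a bounded function $s_i(g,e)$. Write $s_i(g,f_i)=\sum_ef_i(e)s_i(g,e)$. The *mean* of the score is $\bar s_i(g)=s_i(g,g_i)$, and its *spread* is $\sigma_i(g)=\sup_{e,e'}|s_i(g,e)-s_i(g,e')|$. It is *proper* if $s_i(g,f_i)\le\bar s_i(f_i,g_{-i})$ for all $g$ and $f_i$. Sums of proper scores are proper.

Let $c$ depend only on $g_{-i}$. The score $s_i$ *floored at* $c$ equals $s_i(g,e)$ if $\bar s_i(g)>c$, and equals $c$ otherwise.

**Lemma 1.**

1. *The score $s_i^I$ is proper and has mean $\phi_i^I$.*
2. *For $Q\subseteq N_j$, the spreads of the scores $s_i^I$, $i\in Q$, sum to at most $\int_IG_j(t)\frac{1-(1-t)^{|Q|}}{t}\,dt$.*
3. *A proper score floored at $c$ is proper and has mean $\max\{\bar s_i,c\}$.*

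*Proof.* (1) Averaging (2) over $e\sim f_i$ turns its first term into the success probability under $(f_i,g_{-i})$ of the team chosen from $S_t^i\cup i$. This is at most $v(S_t^i\cup i,(f_i,g_{-i}))$, with equality if $g_i=f_i$. The second term does not depend on $g_i$.

(2) The first term of (2) lies in $[0,1]$ and depends on $e$ only if the team contains $i$. Let $Z_t$ contain each player of $N$ independently with probability $t$. The spread of $s_i^I$ is then at most
$$\int_I\Pr[i\in\pi^g_{S_t^i\cup i}]\,dt=\int_I\Pr[i\in\pi^g_{Z_t}]\,\frac{dt}t .$$
For $i\in Q$ the events $i\in\pi^g_{Z_t}$ are disjoint. Each implies that $Z_t$ meets $Q$ and every group other than $N_j$.

(3) With true type $f_i$, any report yields either $c$ or at most $\bar s_i(f_i,g_{-i})$. The true report yields the larger of the two. ∎

The right bonus ranges over all types with which a player would be dispensable. A copy of the selected player is only one of them.

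> **Shapley Value with Minimal Bonus (SMB)**
>
> Given reports $g$, choose $\pi_N^g$ and set
> $$b_i(g_{-i})=\sup\big\{\phi_i(h,g_{-i}) : v(N,(h,g_{-i}))=v(N\setminus i,g)\big\}.$$
> Pay player $i$ the amount $s_i^{[0,1]}(g,e_i)$ if $\phi_i(g)>b_i(g_{-i})$, and $b_i(g_{-i})$ otherwise.

Call the types $h$ in this supremum *dispensable*. The type $\langle0\rangle$ is always dispensable. If $\phi_i(g)>b_i(g_{-i})$, then $g_i$ is not dispensable, so $i$ belongs to every optimal team and $e_i$ is observed.

**Theorem 1.** *SMB is fair and DSIC, with exploration 0 and stake 1. Every fair IC mechanism with exploration 0 gives each player, at every truthful profile, at least her expected reward under SMB.*

*Proof.* By Lemma 1, SMB is DSIC and has $u_i(f)=\max\{\phi_i(f),b_i(f_{-i})\}$. The spread of (2) is at most 1.

Take any fair IC mechanism with exploration 0. We must show that $u_i(f)\ge\phi_i(h,f_{-i})$ for each dispensable $h$. If $v(N\setminus i,f)=0$, the right side is 0 and fairness suffices.

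Otherwise let $h_\delta=(1-\delta)h+\delta\langle0\rangle$ for $0<\delta<1$. Under $(h_\delta,f_{-i})$, every team containing $i$ has value at most $(1-\delta)v(N\setminus i,f)$. Hence $i$ is not selected, and her reward from reporting $h_\delta$ does not depend on her true type. Incentive compatibility and fairness give
$$u_i(f)\ge u_i(h_\delta,f_{-i})\ge\phi_i(h_\delta,f_{-i})\ge\phi_i(h,f_{-i})-\delta .$$
Let $\delta\to0$. ∎

**Theorem 2.** *Let*
$$R=1+\sum_{j=1}^m(n_j-1)\Big(\alpha_j-\frac1{m+1}\Big).$$
*SMB has cost $R+m-1$, and it has cost $R$ if $n\ge m(m+1)^2$. If $d\ge m^2$, no fair IC mechanism with exploration 0 has cost below $R$.*

For equal groups, the union bound gives $1-m(m-1)/n\le\alpha_j\le1$. Thus $R=\frac m{m+1}n+O(m^2)$.

*Proof.* For a game $w$ on $N$ and $i\in N_j$, let $\phi_i(w)$ be the Shapley value, and put
$$\beta_i(w)=\alpha_j\,w(N\setminus i)-\int_0^1\mathbb E\,w(S_t^i)\,dt .$$
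If $h$ is dispensable, then $v(S\cup i,(h,f_{-i}))$ is at most $v(N\setminus i,f)$, and it vanishes unless $S\cup i$ is complete. Hence $b_i(f_{-i})\le\beta_i(v)$, where $v=v(\cdot,f)$.

Write $v=\int_0^{v(N)}w_y\,dy$ with $w_y(S)=\mathbf 1[v(S)>y]$. Both $\phi_i$ and $\beta_i$ are linear in the game. It therefore suffices to bound
$$M(w)=\sum_i\max\{\phi_i(w),\beta_i(w)\}$$
when $w(S)$ indicates that $S$ contains a member of a nonempty family $\mathcal A$ of teams.

Fix $A\in\mathcal A$. For $i\in N_j\setminus A$ we have $w(N\setminus i)=1$ and $\mathbb E\,w(S_t^i)\ge t^m$, so
$$\phi_i(w)\le\beta_i(w)\le\alpha_j-\tfrac1{m+1}. \tag{3}$$
Each member of $A$ contributes at most 1. This gives $M(w)\le R+m-1$.

If $\mathcal A=\{A\}$, each member of $A$ has $\phi_i(w)=1/m$ and $\beta_i(w)=0$, so $M(w)\le R$. Suppose instead that $\mathcal A$ contains a second team $A'$. For $i\notin A\cup A'$ we have $\mathbb E\,w(S_t^i)\ge2t^m-t^{m+1}$, which improves (3) by $1/((m+1)(m+2))$. Thus
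$$M(w)\le R+m-1-\frac{n-2m}{(m+1)(m+2)},$$
which is at most $R$ when $n\ge m(m+1)^2$.

For the lower bound, choose a team $A$ and integers $d_j\ge m$ with sum $d$. In group $j$, let the member of $A$ always take time $d_j$, and let the others always take time $d_j+1$. Only $A$ meets the deadline, so its members have Shapley values summing to 1.

Let $i\in N_j\setminus A$. Her type $\langle1\rangle$ is dispensable because $v(N\setminus i)=1$. With that type, every team containing her succeeds, since it takes at most $1+(d-d_j)+(m-1)\le d$. Hence $b_i\ge\alpha_j-1/(m+1)$. By Theorem 1, the total expected reward is at least $R$. ∎

## Truthful Shapley Value with Exploration

We now let the mechanism occasionally choose another team. The relevant quantities, for $\rho\ge1$, are
$$\Lambda_j(\rho)=\int_0^1G_j(t)\,\frac{1-(1-t/\rho)^{n_j}}{t}\,dt,\qquad\Lambda(\rho)=\max_j\Lambda_j(\rho).$$
The number $\Lambda_j(1)$ is the same for all $j$ and is at most the harmonic number $H_{n_j}$. In particular, $\Lambda(1)\le1+\ln(n/m)$.

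**Theorem 3.** *Fix any group sizes and any $d\ge m$. Let $\rho\ge1$, $0\le\varepsilon\le1$ and $B>0$.*

*(a) If $\varepsilon B\ge\min\{\Lambda(1),\Lambda(\rho)+3\}$, there is a fair DSIC mechanism with cost $\rho$, exploration $\varepsilon$ and stake $B$.*

*(b) If a fair IC mechanism has cost $\rho$, exploration $\varepsilon$ and stake $B$, then $\varepsilon B\ge\Lambda(\rho)-2$. If $\rho=1$, then also $\varepsilon B\ge\Lambda(1)-1$ and $B\ge\Lambda(1)$.*

Taking $\varepsilon=1$ shows that $\Lambda(1)$ is exactly the least stake with which Shapley values can be paid truthfully.

The proof uses three lemmas. The first concerns the following mechanism, which explores each player in proportion to the spread of her score.

> **Scores with Random Verification (SRV)**
>
> The mechanism is given proper scores $s_i$ with $\sum_{i\in N_j}\sigma_i(g)\le\varepsilon B$ for all $j$ and $g$, where $\varepsilon>0$.
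>
> - With probability $1-\varepsilon$, choose $A=\pi_N^g$.
> - Otherwise, independently in each group, choose player $i$ with probability $\sigma_i(g)/(\varepsilon B)$. Give any remaining probability to that group's member of $\pi_N^g$.
>
> Let $q_i(g)$ be the overall probability that $i\in A$. Pay $\bar s_i(g)$ to each $i\notin A$. To each $i\in A$, pay
> $$\bar s_i(g)+\frac{s_i(g,e_i)-\bar s_i(g)}{q_i(g)} .$$

**Lemma 2.** *SRV is DSIC, has exploration $\varepsilon$ and stake $B$, and satisfies $u_i=\bar s_i$.*

*Proof.* The exploration bound holds by construction. Since $q_i\ge\sigma_i/B$, the stake is at most $B$. If $q_i(g)>0$, taking expectations gives $U_i(g;f)=s_i(g,f_i)$. If $q_i(g)=0$, the score is constant in $e$ and the same identity holds. Properness now gives DSIC. ∎

The next lemma spends the permitted overpayment on reducing the spreads. Its proof is in the appendix.

**Lemma 3.** *For every $\rho>1$ there are proper scores such that, for all $g$, $i$ and $j$,*
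$$\bar s_i(g)\ge\phi_i(g),\qquad\sum_{i\in N}\bar s_i(g)\le\rho\,v(N,g),\qquad\sum_{i\in N_j}\sigma_i(g)\le\Lambda_j(\rho)+3 .$$

The last lemma is the usual envelope argument (Myerson 1981).

**Lemma 4.** *If $u(p)\ge u(r)+(p-r)D(r)$ for all $p,r\in[0,1]$, then $u(p)-u(0)=\int_0^pD(r)\,dr$.*

*Proof.* For $r<p$ we have $(p-r)D(r)\le u(p)-u(r)\le(p-r)D(p)$. Thus $D$ is nondecreasing, and $u(p)-u(0)$ lies between its lower and upper Riemann sums. ∎

*Proof of Theorem 3.* (a) If $\varepsilon B\ge\Lambda(1)$, run SRV with the scores $s_i^{[0,1]}$. Lemma 1 with $Q=N_j$ gives the required bound on spreads, and $u_i=\phi_i$. If $\rho>1$ and $\varepsilon B\ge\Lambda(\rho)+3$, run SRV with the scores of Lemma 3.

(b) Fix $j$. If $n_j=1$, then $\Lambda_j(\rho)\le1$ and this group imposes no condition on $\varepsilon B$. Otherwise choose $a\in N_j$, and put $K=N_j\setminus a$, $k=|K|$ and $\lambda=1/\rho$.

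We average over random instances. All players outside $K$ have type $\langle1\rangle$. Each $i\in K$ independently has type $\langle p_i\rangle$, where $p_i$ is uniform on $[0,1)$ with probability $\lambda$ and is 0 otherwise. We identify the profile with $p$. Always $v(N)=1$, and every team meeting $K$ is suboptimal. The selection probabilities therefore satisfy $\sum_{i\in K}q_i(p)\le\varepsilon$.

Suppose that $i$ reports $\langle r\rangle$ while the others are truthful. Her expected reward is affine in her true parameter $p_i$. The slope is at most $Bq_i(r,p_{-i})$, because her time matters only when she is selected. Incentive compatibility and Lemma 4 yield
$$u_i(1,p_{-i})-u_i(0,p_{-i})\le B\int_0^1q_i(r,p_{-i})\,dr .$$
Taking expectations, summing and using fairness, we obtain
$$\varepsilon B\ \ge\ B\sum_{i\in K}\mathbb E\,q_i(p)\ \ge\ \lambda\sum_{i\in K}\mathbb E\,\phi_i(1,p_{-i})-\lambda\sum_{i\in K}\mathbb E\,u_i(0,p_{-i}). \tag{4}$$

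Consider the first sum on the right. With $p_i=1$, player $i$ adds nothing to $S$ unless $S$ avoids $a$ and meets all other groups. In that case she adds $1-\max_{l\in S\cap K}p_l$, where an empty maximum is 0. Each $l\in K\setminus i$ satisfies both $l\in S_t^i$ and $p_l>y$ with probability $\lambda t(1-y)$. Therefore
$$\begin{aligned}\lambda\sum_{i\in K}\mathbb E\,\phi_i(1,p_{-i})
&=\lambda k\int_0^1G_j(t)(1-t)\int_0^1\big(1-\lambda t(1-y)\big)^{k-1}dy\,dt\\
&=\int_0^1G_j(t)(1-t)\frac{1-(1-\lambda t)^k}{t}\,dt\ \ge\ \Lambda_j(1/\lambda)-1 .\end{aligned}\tag{5}$$
The last step uses $(1-t)(1-(1-\lambda t)^k)\ge1-(1-\lambda t)^{k+1}-t$.

For the second sum, players with $p_i=0$ have Shapley value 0. The remaining players receive at least 1 in total, so those with $p_i=0$ receive at most $\rho-1$. By independence,
$$(1-\lambda)\sum_{i\in K}\mathbb E\,u_i(0,p_{-i})\le\rho-1. \tag{6}$$
If $\rho>1$, then $\lambda/(1-\lambda)=1/(\rho-1)$, and the term subtracted in (4) is at most 1. If $\rho=1$, then $u_i=\phi_i$ and that term is 0. Maximizing over $j$ proves both bounds on $\varepsilon B$.

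Finally, for $\rho=1$, repeat the argument with $K=N_j$ and no player $a$. Now $\sum_{i\in K}q_i=1$ and the factor $1-t$ is absent from (5). This gives $B\ge\Lambda(1)$. ∎

**Corollary 1.** *Fix $m$ and let the groups have equal size. For $B\ge1$ and $0\le\varepsilon\le1$, the infimum cost of fair mechanisms with exploration $\varepsilon$ and stake $B$ is $\Theta(1+ne^{-\varepsilon B})$, under either IC or DSIC. The constants depend only on $m$.*

The proof is in the appendix.

Exploration $\varepsilon$ guarantees a success probability of at least $(1-\varepsilon)v(N,f)$. Requiring only this weaker guarantee does not change the leading term of the lower bound.

**Corollary 2.** *Suppose that a fair IC mechanism with cost $\rho$ and stake $B$ succeeds with probability at least $(1-\varepsilon)v(N,f)$ at every truthful profile. If $\Lambda(\rho)>1$, then $\varepsilon B\ge\Lambda(\rho)-\ln\Lambda(\rho)-3$.*

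This proof is also in the appendix.

## The Shapley Value with a Balanced Budget

Even at cost 1, SRV pays $v(N,f)$ in expectation while its team produces slightly less. Its realized payments can also differ greatly from $Y$. We now remove both discrepancies.

If $n=m$ there is only one team, and paying everyone $Y/m$ has all the properties below. So assume $n>m$. For $\emptyset\ne T\subseteq S$, put
$$\mu_S(T)=\frac{(|T|-1)!\,(|S|-|T|)!}{|S|!}.$$
These are the coefficients of the potential of Hart and Mas-Colell (1989). The Shapley value of the game restricted to $S$ is
$$\phi_i(S,g)=\sum_{T:\ i\in T\subseteq S}\mu_S(T)\big(v(T,g)-v(T\setminus i,g)\big),$$
which is 0 for $i\notin S$.

Since $\mu_N(S)=\int_0^1t^{|S|-1}(1-t)^{n-|S|}dt$, the weights $\mu_N(S)$ of the complete coalitions sum to $\Lambda(1)$. For complete $S$ and $T$, define
$$q(S)=(1-\varepsilon)\mathbf 1[S=N]+\varepsilon\,\frac{\mu_N(S)}{\Lambda(1)},\qquad\nu(T)=\sum_{S\supseteq T}q(S)\mu_S(T).$$
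Then $q$ is a probability distribution.

The mechanism passes its imbalance to the unselected players. This adapts the idea of Faltings (2005), who balances a budget through an agent excluded from the decision.

> **Shapley Value with Balanced Verification (SBV)**
>
> Given reports $g$, draw $S$ from $q$ and choose $A=\pi_S^g$. Pay player $i$ the amount $\phi_i(S,g)+z_i$, where
> $$z_i=\frac{\nu(S)}{q(S)}\Big(P\big(A,(e_i,g_{-i})\big)-v(S,g)\Big)\quad\text{for }i\in A,$$
> $$z_i=\frac1{n-m}\Big(Y-v(S,g)-\sum_{l\in A}z_l\Big)\quad\text{for }i\notin A.$$

**Theorem 4.** *For $0<\varepsilon\le1$, SBV is IC and has exploration $\varepsilon$ and stake $\Lambda(1)/\varepsilon+H_n$. Its rewards sum to $Y$ for all reports and all outcomes. Under truthful reports, null players have expected reward 0, symmetric players have equal expected rewards, and*
$$u_i(f)\ge(1-\varepsilon)\phi_i(f),\qquad\sum_i|u_i(f)-\phi_i(f)|\le2\varepsilon\,v(N,f).$$

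*Proof.* The values $\phi_i(S,g)$ sum to $v(S,g)$, and the $z_i$ sum to $Y-v(S,g)$. So the budget is balanced. The exploration bound follows from $q(N)\ge1-\varepsilon$.

Marginal contributions inside incomplete coalitions vanish. With sums taken over complete coalitions, we therefore have
$$\psi_i(g):=\sum_Sq(S)\phi_i(S,g)=\sum_{T\ni i}\nu(T)\big(v(T,g)-v(T\setminus i,g)\big). \tag{7}$$

Let $g=(g_i,f_{-i})$ and condition on $S$. If $i\in A$, then
$$\mathbb E[z_i\mid S]=\frac{\nu(S)}{q(S)}\big(P(A,f)-v(S,g)\big).$$
If $i\notin A$, all members of $A$ have reported truthfully. Then $Y$ has mean $v(S,g)$ and each $z_l$ with $l\in A$ has mean 0, so the same identity holds with both sides 0. Adding (7) gives
$$U_i(g;f)=\sum_{T\ni i}\nu(T)\big(P(\pi_T^g,f)-v(T\setminus i,f)\big)\le\psi_i(f),$$
with equality when $g_i=f_i$. Hence SBV is IC and $u_i=\psi_i$.

Shapley values of monotone games are nonnegative, so $\psi_i\ge(1-\varepsilon)\phi_i$. Also $\sum_i\psi_i\le v(N,f)=\sum_i\phi_i$. These two facts give the bound on total deviation.

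Every superset of a complete $T$ is complete. Counting supersets by size gives
$$\sum_{S\supseteq T,\ |S|=s}\mu_N(S)\mu_S(T)=\frac{\mu_N(T)}s,$$
and therefore
$$\nu(T)=\mu_N(T)\Big(1-\varepsilon+\frac{\varepsilon}{\Lambda(1)}\sum_{s=|T|}^n\frac1s\Big).$$
It follows that $\nu(T)/q(T)\le\Lambda(1)/\varepsilon+H_n$, which bounds the stake.

This formula for $\nu(T)$ depends only on $|T|$, and extending it to incomplete coalitions does not change (7). Thus $\psi_i$ weights marginal contributions by coalition size alone. Symmetry and the null player property follow. ∎

Two features of these results cannot be removed in general. The second statement below is in the spirit of Green and Laffont (1979). Both are proved in the appendix.

**Proposition 1.**

*(a) Whatever its exploration and stake, no fair IC mechanism with nonnegative realized rewards has cost below $\max_jn_j\alpha_j$, which is at least $n/m^2$.*

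*(b) Let $m=1$, $n=2$ and $\varepsilon<1/7$. No DSIC mechanism with exploration $\varepsilon$ has $u_i\ge(1-\varepsilon)\phi_i$ for both players and rewards that always sum to $Y$.*

## Conclusion

When the best team must always be chosen, SMB is the cheapest truthful way to guarantee Shapley values. For fixed $m$ and equal groups, its cost is still linear in $n$. With random assignment the optimal cost falls exponentially in $\varepsilon B$, and a logarithmic value of $\varepsilon B$ removes the overpayment. Under ex post incentive compatibility, a stake of order $(\log n)/\varepsilon$ also allows the budget to be balanced in every outcome. Risk-averse players, private execution costs and assignments that adapt to earlier execution times remain to be studied.

## Appendix: Proofs

*Proof of Lemma 3.* Let $I=[0,1/2]$, $\delta_j=(\rho-1)/(2n_j)$ and $\Phi_j(g)=\sum_{l\in N_j}\phi_l^I(g)$. Write $g^i=(\langle0\rangle,g_{-i})$. For $i\in N_j$, set $c_i=\delta_j\Phi_j(g^i)$, which depends only on $g_{-i}$. Define
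$$s_i=s_i^{[1/2,1]}+\big(s_i^I\text{ floored at }c_i\big).$$
By Lemma 1 this score is proper, and $\phi_i\le\bar s_i\le\phi_i+c_i$.

We first show that, for $i\in N_j$,
$$\Phi_j(g)-\phi_i^I(g)\le\Phi_j(g^i)\le2\Phi_j(g). \tag{8}$$
Note that $v(S,g^i)=v(S\setminus i,g)$, so $\phi_i^I(g^i)=0$. Take $l\in N_j\setminus i$. For $S\not\ni l$, her marginal contribution under $g$ is
$$\Delta(S)=\max\{\gamma(S)-v(S,g),\,0\},$$
where $\gamma(S)$ is the best value of a team in $S\cup l$ that contains $l$, or 0 if there is none. Her marginal contribution under $g^i$ is $\Delta(S\setminus i)$.

No team contains both $i$ and $l$, so $\gamma(S\setminus i)=\gamma(S)$. Monotonicity of $v$ gives $\Delta(S\setminus i)\ge\Delta(S)$. Conditioning on $i\notin S_t^l$ gives $\mathbb E\,\Delta(S_t^l)\ge(1-t)\,\mathbb E\,\Delta(S_t^l\setminus i)$. Integrating over $I$ shows that $\phi_l^I(g)\le\phi_l^I(g^i)\le2\phi_l^I(g)$. Summing over $l$ proves (8).

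The right inequality of (8) gives the cost bound, since
$$\sum_ic_i\le\sum_j2n_j\delta_j\Phi_j(g)\le(\rho-1)\,v(N,g).$$

For the spreads, let $Q=\{i\in N_j:\phi_i^I(g)>c_i\}$. Outside $Q$ the floored score has spread 0. By the left inequality of (8), each $i\in Q$ has $\phi_i^I(g)>\frac{\delta_j}{1+\delta_j}\Phi_j(g)$. Hence
$$|Q|\le\min\Big\{n_j,\ 1+\frac{2n_j}{\rho-1}\Big\}\le1+3\kappa,\qquad\text{where }\kappa=n_j/\rho .$$
The last step uses the first term of the minimum for $\rho\le3$ and the second for $\rho\ge3$.

On $I$ we have $1-t\ge4^{-t}$, so $(1-t)^{|Q|}\ge(1-t)^{3\kappa}-t\ge e^{-5\kappa t}-t$. Also $(1-t/\rho)^{n_j}\le e^{-\kappa t}$. Thus
$$1-(1-t)^{|Q|}\le\big(1-(1-t/\rho)^{n_j}\big)+\big(e^{-\kappa t}-e^{-5\kappa t}\big)+t .$$
Frullani's integral gives $\int_0^\infty(e^{-\kappa t}-e^{-5\kappa t})\,dt/t=\ln5$. By Lemma 1, the floored scores of group $j$ therefore have total spread at most $\Lambda_j(\rho)+\ln5+1/2$. The scores $s_i^{[1/2,1]}$ add at most $\ln2$. Finally, $\ln10+1/2<3$. ∎

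*Proof of Corollary 1.* Put $t_0=m\rho/n$. The function $G_j(t)(1-(1-t/\rho)^{n/m})$ is at most $\min\{1,nt/\rho\}$ and at least $1-me^{-t/t_0}$. Divide by $t$, and integrate the upper estimate over $[0,1]$ and the lower one over $[t_0,1]$. This gives
$$\Lambda(\rho)\le1+\ln(n/\rho)\ \text{ for }\rho\le n,\qquad\Lambda(\rho)\ge\ln\frac n{m\rho}-m ,$$
where the second bound is trivial if $t_0>1$.

Theorem 3(b) now yields $\rho\ge ne^{-\varepsilon B}/(me^{m+2})$, and fairness yields $\rho\ge1$. Conversely, if $\varepsilon B\ge4$, Theorem 3(a) applies with $\rho=\max\{1,ne^{4-\varepsilon B}\}$. If $\varepsilon B<4$, use SMB. It has cost $n$, because each expected reward is at most $v(N,f)$. ∎

*Proof of Corollary 2.* Choose $j$ with $\Lambda_j(\rho)=\Lambda(\rho)>1$, so that $n_j\ge2$. Put $\eta=1/\Lambda(\rho)$. Repeat the proof of Theorem 3(b) with $\lambda=\eta/\rho$ and with the uniform distribution on $[0,\eta)$.

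Selecting a player of $K$ now loses at least $1-\eta$ in success probability. So (4) becomes
$$\frac{\varepsilon B}{1-\eta}\ge\frac\lambda\eta\sum_{i\in K}\mathbb E\big[\phi_i(\eta,p_{-i})-u_i(0,p_{-i})\big].$$
The marginal contributions in (5) are multiplied by $\eta$, so the first term is at least $\Lambda_j(\rho/\eta)-1$. By (6), the subtracted term is at most $(\rho-1)/(\rho-\eta)\le1$.

Frullani's integral for the function $x\mapsto\max\{1-x,0\}^{n_j}$ gives $\Lambda_j(\rho/\eta)\ge\Lambda_j(\rho)-\ln(1/\eta)$. Hence
$$\varepsilon B\ge(1-\eta)\big(\Lambda(\rho)-\ln\Lambda(\rho)-2\big)\ge\Lambda(\rho)-\ln\Lambda(\rho)-3. \qquad ∎$$

*Proof of Proposition 1.* (a) Give type $\langle p\rangle$, with $p>0$, to all players of $N_j$, and type $\langle1\rangle$ to all others. Then $v(N)=p$. A player $i\in N_j$ who reports $\langle1\rangle$ has execution time 1 with probability $p$, and her reward is nonnegative otherwise. Therefore
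$$u_i(f)\ge p\,u_i(\langle1\rangle,f_{-i})\ge p\,\phi_i(\langle1\rangle,f_{-i})\ge p(1-p)\alpha_j .$$
Sum over $N_j$, divide by $p$ and let $p\to0$. The last claim holds because $G_j(t)\ge t^{m-1}$ and some $n_j$ is at least $n/m$.

(b) Suppose that such a mechanism exists. Restrict it to reports $\langle r_i\rangle$ and true types $\langle p_i\rangle$. Only one player is observed, so
$$U_i(r;p)=a_i(r)+D_{i1}(r)p_1+D_{i2}(r)p_2$$
for some functions $a_i,D_{i1},D_{i2}$. Budget balance gives $D_{11}+D_{21}=q_1$, where $q_1$ is the probability of selecting player 1.

Fix $r_1$ and let $W(p_2;p_1)=U_2((r_1,p_2);p)$. By DSIC and Lemma 4,
$$W(p_2;p_1)-W(0;p_1)=\int_0^{p_2}D_{22}(r_1,y)\,dy,$$
which does not depend on $p_1$. Hence $D_{21}(r_1,p_2)=W(p_2;1)-W(p_2;0)$ does not depend on $p_2$. Applying Lemma 4 to player 1 now gives
$$u_1(1,0)-u_1(0,0)-u_1(1,1)+u_1(0,1)=\int_0^1\big(q_1(y,0)-q_1(y,1)\big)\,dy\ge1-2\varepsilon .$$

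Budget balance and $u_i\ge(1-\varepsilon)\phi_i$ imply $u_1(1,0)\le1$, $u_1(0,0)\ge0$, $u_1(1,1)\ge(1-\varepsilon)/2$ and $u_1(0,1)\le\varepsilon$. So the left side is at most $(1+3\varepsilon)/2$, which forces $\varepsilon\ge1/7$. ∎

## References

Chen, Y.; Kash, I. A.; Ruberry, M.; and Shnayder, V. 2014. Eliciting predictions and recommendations for decision making. *ACM Transactions on Economics and Computation* 2(2).

Faltings, B. 2005. A budget-balanced, incentive-compatible scheme for social choice. In *Agent-Mediated Electronic Commerce VI*. Springer.

Greco, G., and Scarcello, F. 2014. Mechanisms for fair allocation problems: No-punishment payment rules in verifiable settings. *Journal of Artificial Intelligence Research* 49:403–449.

Green, J., and Laffont, J.-J. 1979. *Incentives in Public Decision-Making*. North-Holland.

Hart, S., and Mas-Colell, A. 1989. Potential, value, and consistency. *Econometrica* 57(3):589–614.

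Meir, R.; Wagner, J.; and Ben-Porat, O. 2026. Truthful reporting of competence with minimal verification. In *AAMAS 2026*. arXiv:2602.14076.

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research* 6(1):58–73.

Nisan, N., and Ronen, A. 2001. Algorithmic mechanism design. *Games and Economic Behavior* 35:166–196.

Othman, A., and Sandholm, T. 2010. Decision rules and decision markets. In *AAMAS 2010*.

Owen, G. 1972. Multilinear extensions of games. *Management Science* 18(5):64–79.

Porter, R.; Ronen, A.; Shoham, Y.; and Tennenholtz, M. 2008. Fault tolerant mechanism design. *Artificial Intelligence* 172(15):1783–1799.

Savage, L. J. 1971. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66:783–801.

Shapley, L. S. 1953. A value for n-person games. In *Contributions to the Theory of Games II*, 307–317.

Zhao, D.; Huang, Y.; Cohen, L.; and Grinshpoun, T. 2019. Coalitional games with stochastic characteristic functions and private types. arXiv:1910.11737. Short version in *AAMAS 2020*, 2086–2088.
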